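\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Exmpl}{Example}[section]

\newcommand{\cp}{\mathord{\sim}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\slc}[1]{\langle #1\rangle}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\red}{\rhd}
\newcommand{\ex}{\lhd}
\newcommand{\rs}{\mathord{\upharpoonright}}

\title{On the Number of Expansions\\ in a Graph Calculus for Predicate Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The refutation graph calculus of Veloso and Veloso has conversion rules, which unfold an expression, and an expansion rule, which splits into cases. We determine how many expansions a refutation may need when slices of any size are allowed and the rules apply in any order and any context, as the calculus permits. Every refutable expression has a refutation with three expansions, each of arity at most $1$, and an explicit refutable graph has none with two. If no expansion is made inside a complement, the worst case for basic graphs whose complements have $r\ge1$ distinct positive arities is exactly $r+1$. If one adds a conversion that creates an isolated name, the unrestricted worst case is exactly two.
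\end{abstract}

\section{Introduction}\label{sec:intro}

We determine how far the use of expansion can be reduced in the graph calculus for first-order logic of Veloso and Veloso~\cite{VV13}. This calculus descends from graph calculi for binary relations~\cite{CL96,VV12}. It refutes an expression by transforming it into a zero graph, in which every slice exhibits a conflict. Conversions perform the routine part of the transformation. Expansion, which replaces a slice by two alternatives, is the only rule that calls for inventing something.

The completeness proof in~\cite{VV13} converts first and then expands, with no bound on the number of expansions. We show that, in the opposite order, a constant number is enough, and we find the constant.
\begin{itemize}
\item Every refutable expression has a refutation with three expansions, of arities $0$, $1$ and $1$. There is a refutable graph with four slices that has no refutation with two expansions, of any arities.
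\item One of the three expansions is made inside a complement. If this is forbidden, then $r+1$ expansions suffice for a refutable basic graph whose complements have $r$ distinct positive arities. This is optimal for every $r\ge1$.
\item If a conversion creating an isolated name is added, then two $0$-ary expansions suffice for every null expression, and one expansion does not.
\end{itemize}
These bounds count expansions only. We do not bound the number of conversions or the size of the slices used, and these slices need not be basic.

Both directions rest on one observation: the conversions describe a logic with a separate De~Morgan negation for each arity. The upper bounds come from forcing all these negations to behave classically at once. The lower bounds come from many-valued interpretations in which they differ.

Section~\ref{sec:motiv} illustrates the ideas. Section~\ref{sec:calc} recalls the calculus and gives a semantics for its conversions. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Section~\ref{sec:concl} discusses related work and open questions.

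\section{Motivation}\label{sec:motiv}

Four informal examples show what one expansion can and cannot do. We write $\cp E$ for the complement $\overline E$, and $[E]$ for the slice consisting of a single arc labelled $E$ (see~\ref{sub:rules}).

\begin{Exmpl}\label{ex:basic}
Let $p$ be an $n$-ary predicate symbol, with $n\ge1$. Consider a slice with one name $u$ and two $0$-ary arcs, which say that no tuple is in $p$ and that no tuple is in $\cp[p]$. This slice is not zero. Expanding it by $[p]$ at $u\dots u$ gives two zero slices. A graph made of many such slices seems to require an expansion for each of them.
\end{Exmpl}

However, case distinctions can be stored inside a slice and released later by conversions.

\begin{Exmpl}\label{ex:store}
Take $0$-ary slices $T_1,\dots,T_k$ and let $H_i:=\{T_i,[\cp T_i]\}$. The expression $\cp\cp H_i$ converts in two ways. It converts to $H_i$. It also converts to $\cp V_i$, where $V_i$ is the zero slice with arcs $\cp T_i$ and $\cp[\cp T_i]$. Let $C$ be the slice with the $k$ arcs $\cp\cp H_i$, and expand a slice $S$ by $[\{C,V_1,\dots,V_k\}]$.

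In the negative alternative, convert $C$ to the slice $C'$ with the arcs $\cp V_i$. This alternative acquires the arc $\cp C'$ and all the arcs $\cp V_i$, so it is zero. In the positive alternative, convert $C$ in the other way. Apart from zero slices, we obtain the $2^k$ slices that would result from expanding $S$ by all the $T_i$.
\end{Exmpl}

This device treats one arity at a time, and the restriction is real.

\begin{Exmpl}
Use integers as truth values, the positive ones being true. Interpret $n$-ary complement by $x\mapsto-x$ and the other complements by $x\mapsto1-x$. If $p$ has value $0$, then the slice of Example~\ref{ex:basic} is true. Conversions preserve truth, and so do expansions of arity other than $n$ made outside all complements.
\end{Exmpl}

An expansion inside complements can carry information from one arity to another.

\begin{Exmpl}
For an $n$-ary $B$, let $t$ be the $0$-ary expression $\cp\exists\cp B$, and suppose that $t$ is true. We would like to infer $B$ at a given tuple. For a $0$-ary $Z$, let $\sigma Z$ be the $n$-ary complement of the $0$-ary complement of $Z$. Then $\sigma\top$ holds trivially. Expanding this inner $\top$ by $t$ leaves the alternatives $\sigma t$ and $\sigma\cp t$. The second contradicts $t$. In the first, the complements cancel in pairs and we obtain $B$. In~\ref{sub:deep} we build a single context that serves all the required arities.
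\end{Exmpl}

\section{Graph Calculus}\label{sec:calc}

We first recall the calculus (in~\ref{sub:rules}). We then study its conversions algebraically (in~\ref{sub:laws}) and semantically (in~\ref{sub:quasi}).

\subsection{Syntax and rules}\label{sub:rules}

We follow~\cite{VV13}, with countably many names and predicate symbols. The set of components of a list $v$ is $\ul v$, its prefix of length $m$ is $v\rs m$, and $\lambda$ is the empty list.

An $n$-ary \emph{expression} is an $n$-ary predicate symbol (possibly $\doteq$, if $n=2$), a formula with $n$ names, an $n$-ary slice or graph, or $\cp E$ for an $n$-ary expression $E$. An \emph{arc} $E/v$ pairs an $n$-ary expression with a list of $n$ names. A \emph{sketch} is a set of names with a set of arcs over them, and a \emph{draft} is a finite sketch. An $n$-ary \emph{slice} $\slc{D:s}$ is a draft $D$ with a distinguished list $s$ of $n$ of its names. An $n$-ary \emph{graph} is a finite set of $n$-ary slices. Slices are taken up to isomorphism, and $S$ is identified with $\{S\}$. A slice is \emph{basic} if each of its arcs is labelled by a predicate symbol other than $\doteq$ or by the complement of a basic slice. A graph is basic if its slices are.

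Models have nonempty universes. In a model, a slice denotes the set of values of its distinguished list under the assignments satisfying its arcs. A graph denotes the union of its slices, and the other expressions have their usual meanings. An expression is \emph{null} if it denotes the empty relation in every model.

A \emph{morphism} of sketches is a map of names that preserves arcs. A slice is \emph{zero} if, for some slice $T=\slc{D:t}$, it receives a morphism $\eta$ from $D$ and contains the arc $\cp T/\eta(t)$. A graph is zero if its slices are. We write $S+E/v$ for the addition of an arc. The \emph{glued} slice $S^vT$ is obtained by adding to $S$ a disjoint copy of the draft of $T$ and identifying the distinguished list of $T$ with $v$.

Below, $w$ is always a list of distinct names of the appropriate length, and $[E]:=\slc{\ul w,\{E/w\}:w}$. The \emph{conversion} rules not involving formulas are
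\[
\begin{array}{ll@{\qquad}ll}
(\cp\cup)&\cp H\red\slc{\ul w,\{\cp T/w:T\in H\}:w},&(\cp\cp)&\cp\cp E\red E,\\[2pt]
(\cup)&S+H/v\red\{S+T/v:T\in H\},&(\mathrm{gl})&S+T/v\red S^vT,\\[2pt]
(\doteq)&{\doteq}\red\slc{\{u\},\emptyset:u\,u},&(\uparrow)&E\red[E],
\end{array}
\]
where $S,T$ are slices and $H$ is a graph. In the remaining conversions, $w$ lists in order the names of the formula being converted, and $w_\varphi$ lists those of $\varphi$:
\begin{gather*}
p(v)\red\slc{\ul w,\{p/v\}:w},\qquad \bot\red\{\,\},\qquad \neg\varphi\red\cp\varphi,\qquad
\psi\land\theta\red\slc{\ul w,\{\psi/w_\psi,\theta/w_\theta\}:w},\\
\psi\lor\theta\red\{\slc{\ul w,\{\psi/w_\psi\}:w},\slc{\ul w,\{\theta/w_\theta\}:w}\},\\
\exists x\,\varphi[v/x]\red\slc{\ul{w_\varphi},\{\varphi/w_\varphi\}:w},\qquad
\forall x\,\varphi[v/x]\red\cp\slc{\ul{w_\varphi},\{\cp\varphi/w_\varphi\}:w}.
\end{gather*}
Here $x$ is a block of variables. The rule for $\psi\to\theta$ is that for $\psi\lor\theta$ with $\cp\psi$ in place of $\psi$.\footnote{For $\to$ we follow the example in~\cite{VV13}, as the rule displayed there has a misprint. In the atomic rule we use $w$ as the distinguished list, so that arity and meaning are preserved.}

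The $n$-ary \emph{expansion} of $S$ by an $n$-ary slice $T$, at a list $v$ of names of $S$, is
\[ S\ex\{S^vT,\ S+\cp T/v\}. \]

The rules apply in any context. That is, a step from $A$ to $A'$ gives a step from $\cp A$ to $\cp A'$, one from $S+A/v$ to $S+A'/v$ and, when $A$ and $A'$ are graphs, one from $G\cup A$ to $G\cup A'$. The slice $S$ and the graph $G$ are arbitrary, and may already contain the item being rewritten. An expansion is \emph{deep} if it takes place inside a complement, and is a \emph{surface} expansion otherwise. A \emph{refutation} of $E$ is a sequence of steps from $E$ to a zero graph.

We use two facts from~\cite{VV13}: every step preserves the relation denoted in every model, and every expression converts to a basic graph (Proposition~4.1 there).

The rules do not express that universes are nonempty, and the null expression $\cp\slc{\{u\},\emptyset:\lambda}$ is not refutable.\footnote{It is true over the empty universe, where all the rules are sound if each formula is interpreted as the expression to which it converts. This small exception is not noted in~\cite[Theorem~4.1]{VV13}, which we do not use.} So we also consider the \emph{extended calculus}, which has one more conversion:
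\[ (\iota)\quad S\red S',\quad\text{where $S'$ is $S$ with a new isolated name.} \]
Unless stated otherwise, definitions and lemmas apply to either calculus.

\subsection{Constructions and laws}\label{sub:laws}

Let $\approx$ be the equivalence relation generated by conversion steps. For $n$-ary $A$ and $B$, set
\[
A\sqcap B:=\slc{\ul w,\{A/w,B/w\}:w},\qquad A\sqcup B:=\{[A],[B]\},\qquad A^\pm:=A\sqcup\cp A .
\]
Let $\top_n:=\slc{\ul w,\emptyset:w}$, and let $\bot_n$ be the empty $n$-ary graph. Write $A\le B$ for $A\sqcup B\approx B$.

\begin{Lem}\label{lem:alg}
\begin{enumerate}
\item[(a)] Modulo $\approx$, the $n$-ary expressions form a bounded distributive lattice on which $\cp$ is an order-reversing involution. A graph is the join of its slices.
\item[(b)] Each map $A\mapsto S+A/v$ preserves finite joins, and hence is monotone.
\item[(c)] If $\eta$ is a morphism from $D'$ to $D$, then $\slc{D:\eta(s)}\le\slc{D':s}$.
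\end{enumerate}
\end{Lem}
\begin{proof}
(a) As arcs and slices form sets, $\sqcap$ and $\sqcup$ are commutative and, by $(\uparrow)$, idempotent. Rules $(\uparrow)$, $(\cup)$ and $(\mathrm{gl})$ show that they are associative with units $\top$ and $\bot$, that a graph is the join of its slices, and that $\sqcap$ distributes over finite joins. Rule $(\cp\cup)$ gives $\cp(A\sqcup B)\approx\cp A\sqcap\cp B$ and $\cp\bot\approx\top$. By $(\cp\cp)$, the duals of all these laws hold. In particular $\top\sqcup B\approx\top$, which gives absorption: $A\sqcup(A\sqcap B)\approx A\sqcap(\top\sqcup B)\approx A$.

(b) Apply $(\cup)$ and $(\mathrm{gl})$.

(c) Let $S':=\slc{D':s}$, let $z$ list the names of $D'$ without repetition, and let $B:=\slc{D:\eta(z)}$. Gluing $B$ onto $S'$ at $z$ gives $\slc{D:\eta(s)}$. By (b), $\slc{D:\eta(s)}\approx S'+B/z\le S'+\top/z\approx S'$.
\end{proof}

For $m\le n$, an $m$-ary $A$ and an $n$-ary $B$, define \emph{weakening} and \emph{projection} by
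\[ A^{(n)}:=\slc{\ul w,\{A/w\rs m\}:w},\qquad \exists_mB:=\slc{\ul w,\{B/w\}:w\rs m}, \]
where $w$ has length $n$.

\begin{Lem}\label{lem:proj}
Both operations preserve finite joins, and weakening preserves finite meets. Moreover, $B\le(\exists_mB)^{(n)}$, and $\exists_k(A^{(n)})\le\exists_kA$ for $k\le m$. Finally, $\exists_m\top_n\approx\top_m$ if $m\ge1$ or the calculus is the extended one.
\end{Lem}
\begin{proof}
Joins are covered by Lemma~\ref{lem:alg}(b) and meets by $(\mathrm{gl})$. For the rest, glue and apply Lemma~\ref{lem:alg}(c). The first inequality uses the morphism sending the hidden copies of $w_{m+1},\dots,w_n$ to these names. The second uses an inclusion. The glued form of $\exists_m\top_n$ is $\top_m$ with additional isolated names. If $m\ge1$, these can be sent to $w_1$, so there are morphisms in both directions. In the extended calculus, they can be created by $(\iota)$.
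\end{proof}

\subsection{Quasi-models}\label{sub:quasi}

A \emph{quasi-model} consists of a possibly empty set $M$ and a relation $\den A\subseteq M^n$ for each $n$-ary expression $A$, subject to the following conditions.
\begin{description}
\item[(Q1)] The relation of a slice is obtained from those of its arc labels, and the relation of a graph from those of its slices, as in a model.
\item[(Q2)] If $A\approx B$, then $\den A=\den B$.
\item[(Q3)] $\den A\cap\den{\cp A}=\emptyset$.
\item[(Q4)] If $A$ is $0$-ary, then $\den A\cup\den{\cp A}=M^0$.
\end{description}
A $0$-ary expression \emph{holds} if its relation is nonempty, and \emph{fails} otherwise. A tuple \emph{decides} $A$ if it belongs to $\den{A^\pm}$. A quasi-model is \emph{total at $n$} if every $n$-tuple decides every $n$-ary expression. It is total at a set of arities if it is total at each of them, and \emph{total} if it is total at all arities.

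In any quasi-model, $A\le B$ implies $\den A\subseteq\den B$, and zero graphs have empty relation. Also, by Lemma~\ref{lem:alg}(a) and (Q3),
\begin{equation}\label{eq:Y}
\den{\cp Y}=\emptyset\quad\text{whenever}\quad Y=A_1^\pm\sqcap\dots\sqcap A_k^\pm\quad(k\ge0).
\end{equation}

Call $E$ \emph{absurd} if $\den E=\emptyset$ in every total quasi-model.

\begin{Lem}\label{lem:absurd}
Every refutable expression is absurd. A null expression is absurd if it has positive arity, or is a slice with a name, or the calculus is the extended one.
\end{Lem}
\begin{proof}
In a total quasi-model, $\cp$ is set complement. Hence expansions, like conversions, preserve relations in every context. This proves the first claim.

If also $M\neq\emptyset$, then induction shows that each basic graph has the relation that it denotes in the model $(M,(\den p)_p)$. By conversion to basic form, the same holds for every expression. So null expressions have empty relation. If $M=\emptyset$, then expressions of positive arity and slices with a name have empty relation. In the extended calculus $M\ne\emptyset$, because $\top_0\approx\exists_0\top_1$.
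\end{proof}

We construct quasi-models by the co-limit method of~\cite[Section~4.3]{VV13}. An \emph{ideal} is a set $\mathcal I$ of $0$-ary expressions that contains $\bot_0$ and the $0$-ary zero slices, is closed under $\sqcup$, and is downward closed under $\le$. It \emph{splits at $n$} if, for all $n$-ary $B$ and $A$,
\[ \exists_0(B\sqcap A^\pm)\in\mathcal I\quad\text{implies}\quad\exists_0B\in\mathcal I. \]

\begin{Lem}\label{lem:henkin}
Let the ideal $\mathcal I$ split at $0$ and at each arity in a set $R$. Every $0$-ary $X\notin\mathcal I$ holds in a quasi-model that is total at $R$.
\end{Lem}
\begin{proof}
Call a draft $D$ \emph{live} if $\slc{D:\lambda}\notin\mathcal I$. The draft of $[X]$ is live. Each of the following tasks can be performed on a live draft $D$ so that the result is live.
\begin{enumerate}
\item Given an arc $A/v$ of $D$ and $A\le B$, add $B/v$. Here $D=D+A/v$, so Lemma~\ref{lem:alg}(b) applies.
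\item Given a morphism from the draft of a slice $T$ to $D$, sending the distinguished list to $v$, add $T/v$. Here $D^vT$ has a morphism to $D$, so Lemma~\ref{lem:alg}(c) applies.
\item Given a slice arc $T/v$ of $D$, pass to $D^vT$. This uses $(\mathrm{gl})$ on $D=D+T/v$.
\item Given a graph arc $H/v$ of $D$, add $T/v$ for a suitable $T\in H$. This uses $(\cup)$.
\item Given $n\in R\cup\{0\}$, an $n$-ary $A$ and a list $v$ of $n$ names of $D$, add a suitable one of $A/v$ and $\cp A/v$. This uses splitting, with $B=\slc{D:v}$.
\end{enumerate}
Each draft has countably many tasks, and tasks are carried along morphisms. So there is a chain of live drafts, starting from that of $[X]$, in which every task is eventually performed. Let $\Sigma$ be its co-limit, let $M$ be the set of names of $\Sigma$, and put $\den A:=\{v:A/v\text{ is an arc of }\Sigma\}$.

Every morphism from a draft to $\Sigma$ factors through a member of the chain. The assignments satisfying a draft are exactly its morphisms to $\Sigma$. Thus tasks 2 and 3 give (Q1) for slices, and tasks 1 and 4 give it for graphs. Task 1 gives (Q2), and task 5 gives (Q4) and totality at $R$. If $\Sigma$ contained $A/v$ and $\cp A/v$, it would contain $\cp[A]/v$. Some member of the chain would then be zero, and so not live. This proves (Q3).
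\end{proof}

\section{Upper Bounds}\label{sec:upper}

We first show that one expansion can carry any argument valid in quasi-models (in~\ref{sub:collect}). The other expansions serve to supply totality (in~\ref{sub:surface} and~\ref{sub:deep}).

\subsection{The first expansion}\label{sub:collect}

Call a $0$-ary slice $K$ \emph{disposable} if some $0$-ary slice, a \emph{source} of $K$, converts both to $K$ and to a zero graph, in any number of steps. A slice that converts to a zero graph is disposable. So is any slice obtained by converting a disposable one. For a $0$-ary $X$ and a finite set $\Gamma$ of $0$-ary slices, put
\[ X-\Gamma:=\slc{\emptyset,\{X/\lambda\}\cup\{\cp K/\lambda:K\in\Gamma\}:\lambda}. \]
Let $\mathcal N$ consist of the $X$ such that $X-\Gamma$ is disposable for some finite set $\Gamma$ of disposable slices.

\begin{Lem}\label{lem:N}
The set $\mathcal N$ is an ideal that splits at $0$.
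\end{Lem}
\begin{proof}
If $X$ is $\bot_0$ or a zero slice, then $X-\emptyset\red X$, so $X\in\mathcal N$.

For $X\in\mathcal N$ with witness $\Gamma$, let $\Gamma_X:=\Gamma\cup\{X-\Gamma\}$. This is a set of disposable slices, and every slice containing the arcs of $X-\Gamma_X$ is zero.

Let $X\red X'$. If $X\in\mathcal N$ with witness $\Gamma$, then $X-\Gamma\red X'-\Gamma$, so $X'\in\mathcal N$. If $X'\in\mathcal N$, then $X-\Gamma_{X'}$ converts to the zero slice $X'-\Gamma_{X'}$, so $X\in\mathcal N$. Hence $\mathcal N$ is closed under $\approx$.

Let $X\in\mathcal N$. For any $0$-ary $Z$, the slice $(X\sqcap Z)-\Gamma_X$ converts to a zero slice by $(\mathrm{gl})$. So $\mathcal N$ is downward closed. If also $Z\in\mathcal N$, then $(X\sqcup Z)-(\Gamma_X\cup\Gamma_Z)$ converts to a zero graph by $(\cup)$ and $(\mathrm{gl})$. So $\mathcal N$ is closed under joins.

Finally, let $B$ and $A$ be $0$-ary, with $B\sqcap A^\pm\in\mathcal N$. The slice $V:=A\sqcap\cp[A]$ is zero, and $\cp V\approx A^\pm$. Thus $B\sqcap\cp V\in\mathcal N$, say with witness $\Gamma$. Since $(B\sqcap\cp V)-\Gamma\red B-(\Gamma\cup\{V\})$, we have $B\in\mathcal N$.
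\end{proof}

A \emph{closed step} is a single expansion step $X\ex X'$ between $0$-ary expressions. The expansion itself may have any arity and any context. A quasi-model \emph{respects} the step if $X$ fails or $X'$ holds.

\begin{Prop}\label{prop:collect}
Suppose that $\den E=\emptyset$ in every quasi-model respecting the closed steps $X_i\ex X_i'$, for $1\le i\le k$. Then $E$ has a refutation of the form
\[ E\ \red\ [E]\ \ex^{k+1}\ F\ \red^*\ H. \]
Its first expansion is a $0$-ary surface expansion. The others are the given steps, each placed in a context that adds no complement around it.
\end{Prop}
\begin{proof}
Let $Q_i:=X_i\sqcap\cp[X_i']$. The $i$th step expands $Q_i$ to the zero slice $X_i'\sqcap\cp[X_i']$. By hypothesis, the slice
\[ X:=\slc{\ul w,\{E/w,\cp Q_1/\lambda,\dots,\cp Q_k/\lambda\}:\lambda} \]
fails in every quasi-model. By Lemmas~\ref{lem:henkin} and~\ref{lem:N}, $X\in\mathcal N$, say with witness $\Gamma$. Gluing converts $X-\Gamma$ to a disposable slice $K$, which is $X$ with the additional arcs $\cp K'/\lambda$ for $K'\in\Gamma$.

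Let the graph $W$ consist of $Q_1,\dots,Q_k$ and a source for each member of $\Gamma\cup\{K\}$. Expand by $[W]$:
\[ [E]\ \ex\ \{\,[E]+W/\lambda,\ \ [E]+\cp[W]/\lambda\,\}. \]
In the first slice, expand each $Q_i$ to a zero slice, and then convert the sources to zero graphs. This turns $W$ into a zero graph, and rules $(\cup)$ and $(\mathrm{gl})$ do the same for the whole slice.

In the second slice, convert $[W]$ to $W$ and then to $\{Q_1,\dots,Q_k,K\}\cup\Gamma$. Apply $(\cp\cup)$ and $(\mathrm{gl})$. The result contains the draft of $K$ and the arc $\cp K/\lambda$, so it is zero.
\end{proof}

\subsection{Surface expansions}\label{sub:surface}

We next reduce totality to finitely many conditions. For $n\ge1$ and $n$-ary $B$ and $A$, call
\[ L:=B\sqcap\bigl(\cp\exists_0(B\sqcap A^\pm)\bigr)^{(n)} \]
an $n$-ary \emph{gap} with \emph{matrix} $A$. In a quasi-model, no tuple in $\den L$ decides $A$. Moreover, if $\den L=\emptyset$ and $\exists_0B$ holds, then $\exists_0(B\sqcap A^\pm)$ holds.

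\begin{Lem}\label{lem:finite}
Let $R$ be a set of positive arities, and let the $0$-ary $X$ fail in every quasi-model total at $R$. There are finitely many gaps, with arities in $R$, such that $X$ fails in every quasi-model in which they are all empty.
\end{Lem}
\begin{proof}
The $0$-ary expressions for which such gaps exist form an ideal. It splits at $0$ by (Q4). It splits at $n\in R$, since we may add the gap formed from $B$ and $A$. By Lemma~\ref{lem:henkin}, it contains $X$.
\end{proof}

Note that expanding $\top_n$ by $[U]$, at its distinguished list, gives $\{[U],[\cp[U]]\}\approx U^\pm$.

\begin{Lem}\label{lem:surface}
Given finitely many $n$-ary gaps, there is a closed step, which is an $n$-ary surface expansion, such that these gaps are empty in every quasi-model respecting it.
\end{Lem}
\begin{proof}
Let $L$ be the join of the gaps, and let $Y$ be the meet of the $A^\pm$ over their matrices $A$. In $X:=\exists_0(L\sqcap\top_n)$, expand $\top_n$ by $[Y]$. The result is $X'\approx\exists_0(L\sqcap Y^\pm)$. By~\eqref{eq:Y}, a tuple in $\den{Y^\pm}$ decides all the matrices, so it is not in $\den L$. Hence $X'$ fails. If the step is respected, then $X$ fails as well, and $\den L=\emptyset$.
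\end{proof}

\subsection{A deep expansion}\label{sub:deep}

We now empty gaps of all arities $1,\dots,r$ by a single step. Fix $r\ge1$ and a base arity $b$: take $b=1$ in the original calculus and $b=0$ in the extended one. Write $\exists$ for $\exists_b$. For $1\le n\le r$, a $b$-ary $Z$ and an $n$-ary $B$, define
\begin{gather*}
\sigma_nZ:=\cp\bigl((\cp Z)^{(n)}\bigr),\qquad \forall B:=\cp\exists\cp B,\\
\alpha_nZ:=\exists\sigma_nZ,\qquad \beta_nZ:=\forall\bigl(Z^{(n)}\bigr),\qquad
\kappa_nZ:=\alpha_r\forall\bigl((\sigma_nZ)^{(r)}\bigr).
\end{gather*}
Here $\sigma_nZ$ is $n$-ary and the other four expressions are $b$-ary. Our context is
\[ \Phi Z:=\sigma_r\kappa_1\kappa_2\cdots\kappa_rZ. \]
It is $r$-ary and has a single occurrence of its argument. The outer $\sigma_r$ will make a tuple decide suitable $r$-ary expressions, and $\kappa_n$ will transfer this to arity $n$.

\begin{Lem}\label{lem:ops}
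The five operations are monotone and preserve $\top$, and $\sigma_n$ and $\alpha_n$ preserve binary joins. Moreover:
\begin{enumerate}
\item[(a)] $\sigma_n\forall B\le B$, $\ \alpha_n\beta_nZ\le Z$ and $\kappa_nZ\le\alpha_nZ$.
\end{enumerate}
In a quasi-model total at $b$:
\begin{enumerate}
\item[(b)] if $a\in\den{\sigma_nZ}$, then $a\rs b\in\den Z$; hence $\den{\kappa_nZ}\subseteq\den{\alpha_nZ}\subseteq\den Z$;
\item[(c)] $c\in\den{\forall B}$ iff no tuple in $\den{\cp B}$ has prefix $c$.
\end{enumerate}
\end{Lem}
\begin{proof}
The first sentence follows from Lemmas~\ref{lem:alg} and~\ref{lem:proj}. The choice of $b$ ensures that $\exists\top_n\approx\top_b$.

(a) As $\cp B\le(\exists\cp B)^{(n)}$, we have $\sigma_n\forall B\approx\cp((\exists\cp B)^{(n)})\le\cp\cp B\approx B$. It follows that $\alpha_n\beta_nZ\le\exists(Z^{(n)})\le Z$ and $\kappa_nZ\le\exists((\sigma_nZ)^{(r)})\le\exists\sigma_nZ$.

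(b) By (Q3) and (Q1), $a\rs b\notin\den{\cp Z}$. Now use totality at $b$.

(c) By totality at $b$, $\den{\forall B}$ is the set complement of $\den{\exists\cp B}$.
\end{proof}

Call a $b$-ary expression \emph{full} if its relation is $M^b$ in every quasi-model total at $b$. A finite meet of full expressions is full. For $0\le i\le r$, let $\gamma_i:=\alpha_{i+1}\cdots\alpha_r$, with $\gamma_r$ the identity.

\begin{Lem}\label{lem:core}
Let $0\le i\le r$ and $1\le n\le r$, and let $\mathcal A$ be a finite set of $n$-ary expressions. There is a full $t$ with the following property. For every full $s\le t$ and every quasi-model total at $b$, each tuple in $\den{\sigma_n\gamma_i(s^\pm)}$ decides all members of $\mathcal A$.
\end{Lem}
\begin{proof}
Let $Y$ be the meet of the $A^\pm$ for $A\in\mathcal A$, and put $t:=\beta_r\cdots\beta_{i+1}\forall Y$. By~\eqref{eq:Y} and Lemma~\ref{lem:ops}(c), $\forall Y$ is full. By (Q3) and Lemma~\ref{lem:ops}(c), each $\beta_j$ preserves fullness. So $t$ is full.

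We have $\sigma_n\gamma_i(s^\pm)\approx\sigma_n\gamma_is\sqcup\sigma_n\gamma_i\cp s$. Since $s$ is full, $\den{\cp s}=\emptyset$, so the second term has empty relation by Lemma~\ref{lem:ops}(b). For the first, Lemma~\ref{lem:ops}(a) gives $\sigma_n\gamma_is\le\sigma_n\gamma_it\le\sigma_n\forall Y\le Y$.
\end{proof}

\begin{Prop}\label{prop:deep}
Given finitely many gaps of arities at most $r$, there is a closed step, which is a $b$-ary expansion, such that these gaps are empty in every quasi-model that respects it and is total at $b$.
\end{Prop}
\begin{proof}
We use Lemma~\ref{lem:core} in two rounds. First, for $1\le n\le r$, let $\mathcal A_n$ be the set of matrices of the $n$-ary gaps. Apply the lemma to $\mathcal A_n$, with $i=n$, to obtain $t_n$. Put
\[ t:=t_1\sqcap\dots\sqcap t_r,\qquad B_n:=\bigl(\sigma_n\gamma_n(t^\pm)\bigr)^{(r)}. \]
Second, apply the lemma to the $r$-ary expressions $B_1,\dots,B_r$, with $i=0$, to obtain $t_0$. Put
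\[ s:=t\sqcap t_0,\qquad U:=s\sqcup\cp t. \]
Both $s$ and $t$ are full. We have $U^\pm\approx s\sqcup\cp t\sqcup(\cp s\sqcap t)$. Since $s\le t$ and $\cp t\le\cp s$, this gives
\begin{equation}\label{eq:U}
U^\pm\le s^\pm\qquad\text{and}\qquad U^\pm\le t^\pm.
\end{equation}

Work in a quasi-model total at $b$. Let $a\in\den{\Phi(U^\pm)}$ and $1\le n\le r$. We claim that $a\rs n$ decides all members of $\mathcal A_n$.

By Lemma~\ref{lem:ops}(a) and~\eqref{eq:U}, $\Phi(U^\pm)\le\sigma_r\gamma_0(s^\pm)$. By the choice of $t_0$, the tuple $a$ decides $B_n$. On the other hand, Lemma~\ref{lem:ops}(a,b) and~\eqref{eq:U} give
\[
a\rs b\ \in\ \den{\kappa_1\cdots\kappa_r(U^\pm)}\ \subseteq\ \den{\kappa_n\cdots\kappa_r(U^\pm)}\ \subseteq\ \den{\kappa_n\gamma_n(t^\pm)}\ =\ \den{\alpha_r\forall B_n}\ \subseteq\ \den{\forall B_n}.
\]
By Lemma~\ref{lem:ops}(c), $a\notin\den{\cp B_n}$. Hence $a\in\den{B_n}$, that is, $a\rs n\in\den{\sigma_n\gamma_n(t^\pm)}$. The claim follows from the choice of $t_n$.

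Now weaken the gaps to arity $r$ and let $L$ be their join. As gaps have positive arity, $\den L=\emptyset$ implies that they are all empty. Put $X:=\exists_0(L\sqcap\Phi\top_b)$. Since $\Phi\top_b\approx\top_r$, we have $X\approx\exists_0L$. Expand the displayed $\top_b$ by $[U]$. The result is $X'\approx\exists_0(L\sqcap\Phi(U^\pm))$, which fails by the claim. If the step is respected, then $\den L=\emptyset$.
\end{proof}

We can now assemble the refutations. By Lemma~\ref{lem:absurd}, part (a) below applies to every refutable expression. It also applies to every null expression of positive arity and every null slice with a name.

\begin{Thrm}\label{thm:upper}
\begin{enumerate}
\item[(a)] In the original calculus, every absurd expression $E$ has a refutation $E\red[E]\ex^3F\red^*H$ whose expansions have arities $0$, $1$ and $1$.
\item[(b)] In the original calculus, let $G$ be a refutable basic graph whose complemented slices, at all depths, have $r$ distinct positive arities. Then $G$ has a refutation with $r+1$ expansions, all of them surface expansions.
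\item[(c)] In the extended calculus, every null expression $E$ has a refutation $E\red[E]\ex^2F\red^*H$ whose expansions are both $0$-ary.
\end{enumerate}
\end{Thrm}
\begin{proof}
For (a) and (c), apply Lemma~\ref{lem:finite} to $\exists_0E$, with $R$ the set of all positive arities. Apply Proposition~\ref{prop:deep} to the resulting gaps. We obtain a closed step $X\ex X'$, of arity $b$, such that $\den E=\emptyset$ in every quasi-model that respects it and is total at $b$.

In case (c), $b=0$ and every quasi-model is total at $b$. Proposition~\ref{prop:collect} applies with $k=1$.

In case (a), the expression $\exists_0E\sqcap(\cp X\sqcup X')$ fails in every quasi-model total at $1$. Lemma~\ref{lem:finite}, with $R=\{1\}$, and Lemma~\ref{lem:surface} give a second closed step, of arity $1$, such that this expression fails whenever that step is respected. Proposition~\ref{prop:collect} applies with $k=2$.

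For (b), let $R$ be the set of the $r$ arities, and take a quasi-model total at $R$. If $M=\emptyset$, then it is total, and $\den G=\emptyset$ by Lemma~\ref{lem:absurd}. Otherwise, all complements in $G$ are set complements. By induction, $\den G$ is then the relation denoted by $G$ in the model $(M,(\den p)_p)$, which is empty by soundness. So Lemma~\ref{lem:finite} applies to $\exists_0G$. Use Lemma~\ref{lem:surface} once for each arity in $R$, and then Proposition~\ref{prop:collect} with $k=r$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

To show that the three bounds are optimal, we introduce many-valued interpretations (in~\ref{sub:val}) and apply them to one family of graphs (in~\ref{sub:hard}). The interpretation will depend on the alleged refutation.

\subsection{Valuations}\label{sub:val}

A \emph{valuation} has a chain $V$, an element $\varepsilon\in V$ and natural numbers $g_n$, with $g_0=0$. There are two kinds.
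\begin{description}
\item[(I)] $V=\mathbb Z\cup\{-\infty,+\infty\}$ and $\varepsilon=+\infty$; the numbers $g_1,g_2,\dots$ are arbitrary.
\item[(II)] $V=\{-1,0,1,2\}$ and $\varepsilon=1$; here $g_n=1$ for all $n\ge1$.
\end{description}
For the extended calculus we admit only kind I. One may think of a universe with one element, whose existence has truth value $\varepsilon$.

Let $V_0:=V$, and let $V_n:=\{x\in V:x\le\varepsilon\}$ for $n\ge1$. In both kinds,
\[ \nu_n(x):=1-g_n-x \]
is an order-reversing involution of $V_n$. A valuation also gives each $n$-ary predicate symbol a value in $V_n$, with $|{\doteq}|=\varepsilon$. Every $n$-ary expression $A$ then receives a value $|A|\in V_n$, as follows.
\begin{itemize}
\item A complement has value $|\cp A|:=\nu_n|A|$.
\item A graph has the maximum of the values of its slices.
\item A slice has the minimum of the values of its arc labels, together with $\varepsilon$ if it has a name.
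\item A formula has the value of the right-hand side of its conversion rule.
\end{itemize}
Empty maxima and minima are taken in $V$. The last clause is unambiguous, by induction on formulas. Indeed, values are invariant under injective renaming. However a block of quantifiers in front of $\varphi$ is divided, an existential block gives $|\varphi|$ and a universal block gives $\nu_n\nu_m|\varphi|$. Here $m$ and $n$ count the names of $\varphi$ and of the quantified formula; the intermediate involutions cancel.

\begin{Lem}\label{lem:sound}
Conversions preserve values, and zero graphs have value at most $0$.
\end{Lem}
\begin{proof}
Values are compositional, so it suffices to check the rules. The formula rules and $(\doteq)$ hold by definition, and $(\uparrow)$ holds because $|E|\in V_n$. Rule $(\cup)$ is distributivity. Rule $(\mathrm{gl})$ holds because $S^vT$ has the arc labels of $S$ and $T$, and has a name iff one of them does. Rules $(\cp\cup)$ and $(\cp\cp)$ hold because $\nu_n$ is an order-reversing involution of $V_n$. Rule $(\iota)$ holds when $\varepsilon=+\infty$.

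A zero slice with witness $T$ of arity $n$ has value at most $\min(|T|,\nu_n|T|)\le\min(|T|,1-|T|)\le0$.
\end{proof}

Call a step $F\ex F'$ \emph{harmless} for a valuation if $|F|>0$ implies $|F'|>0$. Let the expansion have arity $a$. Let $a_1,\dots,a_k$ be the arities of the complements enclosing it, outermost first. Define the \emph{thresholds}
\[ h_0:=0,\qquad h_j:=-g_{a_j}-h_{j-1}\quad(1\le j\le k). \]

\begin{Lem}\label{lem:harmless}
The step is harmless in each of the following cases.
\begin{enumerate}
\item[(a)] $k$ is odd.
\item[(b)] $k$ is even and $2h_k+g_a\le0$.
\item[(c)] The valuation is of kind II, and either $h_{j-1}=1$ and $a_j>0$ for some $j$, or $h_k=1$ and $a>0$.
\end{enumerate}
In particular, a surface expansion of arity $a$ is harmless if $g_a=0$.
\end{Lem}
\begin{proof}
Let the enclosing complements be $A_j=\cp B_j$. Put $B_0:=F$, and let $A_{k+1}$ be the slice $S$ that is expanded, say by $T$. Between $B_j$ and $A_{j+1}$ only minima and maxima are taken. So the truth of $|B_j|>h_j$ is a monotone function of the truth of $|A_{j+1}|>h_j$. Also, $|A_j|>h_{j-1}$ holds iff $|B_j|>h_j$ does not. Thus the truth of $|F|>0$ is a function of the truth of $|S|>h_k$. This function is monotone for even $k$ and antitone for odd $k$.

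The step replaces $|S|$ by $\min(|S|,\max(|T|,\nu_a|T|))$, which is at most $|S|$. This proves (a).

In case (b), $|T|\le h_k$ implies $\nu_a|T|\ge1-g_a-h_k>h_k$. So the truth of $|S|>h_k$ is unchanged.

In case (c), either $A_j$ has positive arity and is compared with $h_{j-1}=1$, or $S$ has a name and is compared with $h_k=1$. Its value is at most $\varepsilon=1$ both before and after the step. So this comparison is unchanged, and hence so is the truth of $|F|>0$.
\end{proof}

\subsection{Graphs that attain the bounds}\label{sub:hard}

For $n\ge1$, take an $n$-ary predicate symbol $p_n$ and two $0$-ary predicate symbols $q_{n,1}$ and $q_{n,2}$, called \emph{markers}. Put
\begin{gather*}
S_{n,i}:=\slc{\{u\},\{\,q_{n,i}/\lambda,\ \ \cp\exists_0p_n/\lambda,\ \ \cp\exists_0\cp[p_n]/\lambda\,\}:\lambda},\\
G_r:=\{S_{n,i}:1\le n\le r,\ i=1,2\}.
\end{gather*}
The graph $G_r$ is basic, and the positive arities of its complements are $1,\dots,r$. It is refutable, by treating each slice as in Example~\ref{ex:basic}.

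For a marker $q$, a \emph{$q$-valuation} gives $q$ the least value, the other markers the value $1$, and each $p_n$ the value $0$. Then $|S_{n,i}|=\min(1,g_n)$ whenever $q_{n,i}\ne q$. Since each arity has two markers, every $q$-valuation satisfies
\begin{equation}\label{eq:G}
|G_r|>0\quad\text{if $g_n\ge1$ for some $n\in\{1,\dots,r\}$.}
\end{equation}
By Lemma~\ref{lem:sound}, a derivation from $G_r$ is not a refutation if all its expansions are harmless for one such valuation.

The markers serve to control the first expansion. In the original calculus it can reach a name only within one of the alternatives $S_{n,i}$, and we can afford to give up that alternative.

\begin{Lem}\label{lem:first}
Let $G_r\red^*F\ex F'$. At least one of the following holds.
\begin{enumerate}
\item[(a)] For some marker $q$, the expansion is harmless for all $q$-valuations.
\item[(b)] It is a surface expansion and, if the calculus is the original one, it is $0$-ary.
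\end{enumerate}
\end{Lem}
\begin{proof}
Call a $0$-ary expression \emph{marked} if, for some marker $q$, it has the least value in every $q$-valuation. Let $\mathcal C$ be the least class of $0$-ary expressions that contains
\begin{itemize}
\item the marked expressions;
\item the graphs whose slices are in $\mathcal C$;
\item the \emph{wrappers}: slices whose arcs all have the form $A/\lambda$ with $A\in\mathcal C$ and which, in the original calculus, have no names.
\end{itemize}
Each $S_{n,i}$ is marked, so $G_r\in\mathcal C$. The slices of a marked graph are marked, so the slices of any graph in $\mathcal C$ are in $\mathcal C$.

We check that $\mathcal C$ is closed under conversion. A marked expression stays marked, by Lemma~\ref{lem:sound}. A step inside a component of a graph or wrapper is handled by induction on the context. Consider a step at the root of a graph or wrapper. Rules $(\uparrow)$ and $(\iota)$ give a wrapper, and $(\cup)$ gives a graph of wrappers. Rule $(\mathrm{gl})$ glues a wrapper or a marked slice onto a wrapper, and gives a wrapper or a marked slice, respectively. No other conversion applies.

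Hence $F\in\mathcal C$. Descend from $F$, through graphs and wrappers, towards the slice that is expanded. If we meet a marked expression, then in the corresponding $q$-valuations the step cannot lower its value, nor that of $F$. This gives (a). Otherwise the expanded slice is a wrapper outside all complements, which gives (b).
\end{proof}

\begin{Thrm}\label{thm:lower}
\begin{enumerate}
\item[(a)] In the original calculus, every refutation of $G_2$ has at least three expansions.
\item[(b)] In the original calculus, for $r\ge1$, every refutation of $G_r$ without deep expansions has at least $r+1$ expansions, including one of each arity $1,\dots,r$.
\item[(c)] In the extended calculus, every refutation of $G_2$ has at least two expansions.
\end{enumerate}
\end{Thrm}
\begin{proof}
When we specify a valuation of kind I, the $g_n$ not mentioned are $0$. By~\eqref{eq:G} and Lemma~\ref{lem:sound}, a refutation has at least one expansion.

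(a) Consider a derivation from $G_2$ with one or two expansions. By Lemmas~\ref{lem:first} and~\ref{lem:harmless}, there is a marker $q$ such that the first expansion is harmless for all $q$-valuations. It remains to find a $q$-valuation, with $g_1\ge1$ or $g_2\ge1$, for which the second expansion, if any, is harmless.

Let the second expansion have data $a$ and $a_1,\dots,a_k$. If $k$ is odd, take kind I with $g_1=1$. So let $k$ be even. For $n\ge1$, let $d_n$ be the number of odd $j$ with $a_j=n$ minus the number of even $j$ with $a_j=n$. Put $e_n:=2d_n+1$ if $n=a$, and $e_n:=2d_n$ otherwise. In every valuation $h_k=\sum_{n\ge1}d_ng_n$, so
\[ 2h_k+g_a=\sum_{n\ge1}e_ng_n. \]

\emph{Case 1: $e_n\le0$ for some $n\in\{1,2\}$.} Take kind I with $g_n=1$. Lemma~\ref{lem:harmless}(b) applies.

\emph{Case 2: $e_1,e_2\ge1$, and $e_m<0$ for some $m\ge3$.} Take kind I with $g_1=1$ and $g_m=e_1$. Again Lemma~\ref{lem:harmless}(b) applies.

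\emph{Case 3: $e_1,e_2\ge1$, and $e_m\ge0$ for all $m\ge3$.} At most one $e_n$ is odd, so $\sum_ne_n\ge3$. Take kind II. Then $2h_k+g_a\ge3$, so either $h_k=1$ and $a>0$, or $h_k\ge2$. In the first event Lemma~\ref{lem:harmless}(c) applies. In the second, note that the thresholds start at $0$ and move by $h\mapsto-h$ when $a_j=0$, and by $h\mapsto-1-h$ when $a_j>0$. The only move that leaves $\{-1,0,1\}$ goes from $1$ to $-2$, with $a_j>0$. This move must occur, so Lemma~\ref{lem:harmless}(c) applies again.

(b) Suppose that some $n\in\{1,\dots,r\}$ is not the arity of any expansion. Then all the expansions are harmless for a $q$-valuation of kind I with $g_n=1$, a contradiction. So each of these arities occurs. If there are only $r$ expansions, then each occurs exactly once, and the first expansion has some arity $n\in\{1,\dots,r\}$. By Lemma~\ref{lem:first}, it is harmless for all $q$-valuations, for some $q$. Take kind I with $g_n=1$. The other expansions have arities different from $n$, so they are harmless too, a contradiction.

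(c) Suppose that there is only one expansion, of arity $a$. Choose $n\in\{1,2\}\setminus\{a\}$ and take kind I with $g_n=1$. In either case of Lemma~\ref{lem:first}, the expansion is harmless for such a $q$-valuation, with a suitable marker $q$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have found the worst-case number of expansions in the graph calculus of~\cite{VV13}. It is three, and it falls to two when a conversion may create a name. Without deep expansions, neither the number nor the arity of the expansions can be bounded by a constant. This applies in particular to the derivations built in the original completeness proof. On the other hand, when all complements in a refutable basic graph are binary, as in the graphs of~\cite{VV12}, two surface expansions suffice.

The closest earlier results are the completeness theorems of~\cite{VV12,VV13}. We know of no published bound on the number of expansions for either calculus. Our Lemma~\ref{lem:henkin} adapts their co-limit construction.

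Expansion corresponds to the bivalence rule of the system KE of D'Agostino and Mondadori~\cite{DM94}. Bounding the nesting of that rule gives a hierarchy of approximations to classical propositional logic~\cite{DA15}. Here the corresponding hierarchy collapses, since conversions can release case distinctions stored in a slice.

In the sequent calculus, merging cuts into one cut on a conjunction of closed tautologies is a familiar device (see~\cite{BL99} for related normal forms), and Proposition~\ref{prop:collect} is inspired by it. There, however, the cut-free rules are already complete, and they can instantiate the merged formula. Conversions cannot instantiate a universal statement. This is why further expansions are needed, and why there is a nontrivial lower bound. Applying rules in arbitrary contexts is the principle of deep inference~\cite{Br06}.

Several other tools are borrowed. Lemma~\ref{lem:alg}(c) is a syntactic form of the homomorphism criterion of Chandra and Merlin~\cite{CM77}, and Lemma~\ref{lem:proj} reflects Lawvere's treatment of quantifiers as adjoints~\cite{La69}. Quasi-models resemble Sch\"utte's partial valuations~\cite{Sc60}. De~Morgan lattices, and integer chains with an involution, are standard in relevance logic~\cite{AB75}. Our valuations differ in using a separate involution for each arity.

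Two questions remain. Our proof gives no estimate of size, so it is open whether every refutation can be turned into one with three expansions at polynomial cost. We also do not know whether refutability with a single expansion, and arbitrary conversions, is decidable.

\begin{thebibliography}{11}

\bibitem{AB75} A.~R. Anderson and N.~D. Belnap. \emph{Entailment: The Logic of Relevance and Necessity}, Vol.~I. Princeton University Press, 1975.

\bibitem{BL99} M.~Baaz and A.~Leitsch. Cut normal forms and proof complexity. \emph{Annals of Pure and Applied Logic} 97 (1999), 127--177.

\bibitem{Br06} K.~Br\"unnler. Cut elimination inside a deep inference system for classical predicate logic. \emph{Studia Logica} 82 (2006), 51--71.

\bibitem{CM77} A.~K. Chandra and P.~M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In \emph{Proc.\ STOC 1977}, 77--90.

\bibitem{CL96} S.~Curtis and G.~Lowe. Proofs with graphs. \emph{Science of Computer Programming} 26 (1996), 197--216.

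\bibitem{DA15} M.~D'Agostino. An informational view of classical logic. \emph{Theoretical Computer Science} 606 (2015), 79--97.

\bibitem{DM94} M.~D'Agostino and M.~Mondadori. The taming of the cut. Classical refutations with analytic cut. \emph{Journal of Logic and Computation} 4 (1994), 285--319.

\bibitem{La69} F.~W. Lawvere. Adjointness in foundations. \emph{Dialectica} 23 (1969), 281--296.

\bibitem{Sc60} K.~Sch\"utte. Syntactical and semantical properties of simple type theory. \emph{Journal of Symbolic Logic} 25 (1960), 305--326.

\bibitem{VV12} P.~A.~S. Veloso and S.~R.~M. Veloso. On graph refutation for relational inclusions. In \emph{Proc.\ LSFA 2011}, EPTCS, 2012. arXiv:1203.6159.

\bibitem{VV13} P.~A.~S. Veloso and S.~R.~M. Veloso. A graph calculus for predicate logic. In \emph{Proc.\ LSFA 2012}, EPTCS, 2013. arXiv:1303.7336.

\end{thebibliography}

\end{document}
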